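# A safeguarded smoothing method for nonlinear complementarity problems without exceptional families: convergence of the iterates and rates at singular solutions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhu and Hao stated that their smoothing Levenberg–Marquardt method for the nonlinear complementarity problem converges globally without the $P_0$ property. We show that this statement is false, and obtain stronger conclusions after replacing the line search by a procedure that cuts boxes. If $F$ is continuously differentiable and has no exceptional family, the whole sequence converges to a solution from every starting point. Suppose also that the derivatives of order $p-1$ are locally Lipschitz, where $p$ is a parameter of the method, and that all solutions have corank at most $c$. With random cuts, residual $\varepsilon$ is reached after an expected $O(\varepsilon^{-(c-1)/p})$ evaluations if $c\ge2$, and $O(\log^2(1/\varepsilon))$ if $c\le1$. For $c=n$, which imposes no regularity, the bound is deterministic. For $c\ge 2$, no algorithm has a better worst-case exponent. If $F'$ is locally Lipschitz and the limit satisfies the nonsingularity condition of Zhu and Hao, convergence is quadratic. The dimension $n$ is fixed in all bounds.

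**Keywords:** Nonlinear complementarity problems, Smoothing method, Global convergence, Singular solutions, Evaluation complexity

**MSC:** 90C33, 65K05, 65Y20

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

We measure accuracy by $r(x)=\|G(x)\|_\infty$, where $G(x)=\min\{x,F(x)\}$ componentwise.

Smoothing methods [2, 3] approximate (1.1) by smooth equations and decrease a merit function. A hypothesis such as the $P_0$ property is used to exclude stationary points that are not solutions. Zhu and Hao [1, Theorems 4.1–4.3] stated that their method needs no such hypothesis: every accumulation point solves (1.1), and convergence is quadratic if the C-subdifferential there consists of nonsingular matrices. Example 5.1 below refutes the first assertion. The second says nothing about singular solutions. At those, local rates are known under additional structure, such as error bounds [5, 6] or 2-regularity [7].

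Beyond the $P_0$ class, the main tools are topological. Simplicial methods [8, 9] and probability-one homotopies [10] follow a path whose limit points are solutions. Recent work treats randomly perturbed maps [11] and variational inequalities on polytopes [12]. Another approach is bisection guided by the Brouwer degree [13]. For Lipschitz fixed point problems, Chen and Deng [15], following [14], showed that bisection attains the optimal order $\varepsilon^{-(n-1)}$. Chen and Teng [16] extended the lower bound to randomized algorithms. These bounds use neither higher smoothness nor the rank of the Jacobian.

We keep the direction of Zhu and Hao and replace their line search. Our standing condition is the absence of an exceptional family, a classical existence condition [19, 20]. The method has the following properties under this condition.

- The whole sequence converges to a solution, even if the solution set is unbounded or has no isolated point (Theorem 4.1).
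- If $F^{(p-1)}$ is locally Lipschitz and all solutions have corank at most $c$, with $c\ge2$, then the method of order $p$ with random cuts needs an expected $O(\varepsilon^{-(c-1)/p})$ evaluations. For $c=n$ no randomness is needed (Theorem 4.2). The exponent is optimal (Theorem 5.1).
- Almost surely, and up to logarithmic factors, only the corank of the limit matters. Quadratic convergence is retained under the local hypothesis of [1] when $F'$ is locally Lipschitz (Theorem 4.3).

No error bound is assumed, and no Lipschitz constant or bound on a solution has to be known. For example, with a Lipschitz Jacobian and corank two, the cost is $O(\varepsilon^{-1/2})$ in every fixed dimension. A variant converges for every solvable problem, with exponent $c/p$.

Several ingredients are borrowed. Degree bisection comes from [13, 15], and the bound for $p=1$, $c=n$ is essentially that of [15]. The homotopy through successively finer interpolants is due to Eaves and Saigal [8]. The exponent $c/p$ is the usual count for branch and bound (compare [17, 18]), and the proof of quadratic convergence is standard. To our knowledge, the new results are the sharp exponent $(c-1)/p$ and its attainment by a convergent sequence. The constants grow at least exponentially with $n$, and we make no claim of practical efficiency.

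We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm. Diameters refer to $|\cdot|$. Boxes are closed and parallel to the axes. The letter $C$ denotes constants that may change from line to line.

Section 2 contains preliminary results and Section 3 the algorithm. Section 4 proves convergence and the rates. Section 5 gives the counterexample and the lower bounds.

## 2 Smoothing function and preliminary properties

Fix $\theta\in[0,1]$. The smoothing function used in [1] is

$$\varphi(\tau,a,b)=a+b-\sqrt{a^2+b^2-2\theta ab+2\tau^2}.$$

Let $\Phi_\tau(x)$ have components $\varphi(\tau,x_i,F_i(x))$, and put $\Phi=\Phi_0$ and $\varphi_0=\varphi(0,\cdot,\cdot)$. The zeros of $\Phi$, like those of $G$, are the solutions of (1.1). Since $\varphi_0$ is concave, Clarke's chain rule [21, Theorem 2.3.10] shows that $\partial_C\Phi(x)$ consists exactly of the matrices with rows

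$$\alpha_ie_i^T+\beta_i\nabla F_i(x)^T,\qquad(\alpha_i,\beta_i)\in\partial\varphi_0(x_i,F_i(x)).$$

We call a solution $x^*$ *regular* if all matrices in $\partial_C\Phi(x^*)$ are nonsingular.

**Lemma 2.1.** *(a) For $\tau\ge0$ we have $\|\Phi_\tau(x)\|\le\sqrt n\,(4r(x)+\sqrt2\,\tau)$.*

*(b) Let $x^*$ be a regular solution and let $F'$ be Lipschitz near $x^*$. For $x$ near $x^*$ with $\tau=r(x)^2>0$, the matrix $J=\Phi_\tau'(x)$ satisfies*

$$\|J\|+\|J^{-1}\|\le C,\qquad\|\Phi_\tau(x)-J(x-x^*)\|\le C\|x-x^*\|^2 .$$

*Proof.* Write $a^2+b^2-2\theta ab=\|Sv\|^2$, where $v=(a,b)^T$ and $S$ has unit columns. For $\tau>0$,

$$\nabla_v\varphi=(1,1)^T-S^T\frac{Sv}{\sqrt{\|Sv\|^2+2\tau^2}}\in\partial\varphi_0(0,0). \tag{2.1}$$

In particular $|\varphi_a|,|\varphi_b|\le2$. Also $|\varphi_\tau|\le\sqrt2$. Since $\varphi_0(a-s,b-s)=0$ for $s=\min\{a,b\}$, part (a) follows.

For (b), note that $\tau=O(\|x-x^*\|^2)$. If $(x_i^*,F_i(x^*))\ne(0,0)$, then $\varphi$ is smooth near $(0,x_i^*,F_i(x^*))$, and the second estimate in row $i$ follows from Taylor's formula. Otherwise it follows from Euler's identity $\varphi=\tau\varphi_\tau+a\varphi_a+b\varphi_b$ and from

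$$F_i(x)=\nabla F_i(x)^T(x-x^*)+O(\|x-x^*\|^2).$$

By smoothness in the first case and (2.1) in the second, every limit of $J$ as $x\to x^*$ belongs to $\partial_C\Phi(x^*)$. This gives the first estimate. □

For a solution $x$, call an index set $I$ *admissible* if $\{i:x_i>0\}\subseteq I\subseteq\{i:F_i(x)=0\}$. Let $G^I$ be the map with components $F_i$ for $i\in I$ and $x_i$ for $i\notin I$.

**Definition 2.1.** *The corank $c(x)$ of a solution $x$ is the largest value of $\dim\ker (G^I)'(x)$ over admissible $I$.*

Each matrix $(1+\theta)(G^I)'(x)$ with $I$ admissible lies in $\partial_C\Phi(x)$. Hence $c(x)$ is at most the largest corank in $\partial_C\Phi(x)$, and regular solutions have corank zero.

**Definition 2.2.** *A set $K$ has property $(D_c)$ with constant $\kappa$ if the following holds. For every box $B$ with sides at most $w$ and every $\delta\in(0,w]$, the set $\{x\in K\cap B:r(x)\le\delta\}$ can be covered by at most $\kappa(w/\delta)^c$ sets of diameter at most $\delta$.*

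Property $(D_c)$ implies $(D_{c+1})$ and is preserved by subsets and finite unions. Every set has $(D_n)$ with $\kappa=2^n$.

**Lemma 2.2.** *Every solution $\bar x$ has a neighbourhood with property $(D_{c(\bar x)})$. If all solutions have corank at most $c$, every compact set has property $(D_c)$.*

*Proof.* Put $\bar c=c(\bar x)$. At each $x$ near $\bar x$ we have $G(x)=G^I(x)$ for some $I$ admissible at $\bar x$. For each such $I$, choose a linear map $P:\mathbb R^n\to\mathbb R^{\bar c}$ that is injective on $\ker(G^I)'(\bar x)$. The $C^1$ map $(G^I,P)$ has an injective derivative at $\bar x$. Thus, on a neighbourhood $K$ of $\bar x$,

$$|x-x'|\le C\big(|G^I(x)-G^I(x')|+|Px-Px'|\big).$$

Cover $P(B)$ by at most $C(w/\delta)^{\bar c}$ sets of diameter at most $\delta$. The points of $K\cap B$ with $|G^I(x)|\le\delta$ that are mapped into any one of them form a set of diameter at most $C\delta$. Subdividing these sets and taking the union over $I$ proves the first assertion.

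A point that is not a solution has a bounded neighbourhood on which $r$ is bounded away from zero. Such a neighbourhood has property $(D_0)$. Compactness gives the second assertion. □

Next we state our global hypothesis.

**Assumption A.** *The set $\mathcal E=\{x:\min\{x,F(x)+\lambda x\}=0\text{ for some }\lambda>0\}$ is bounded.*

This says that $F$ has no exceptional family in the sense of [20].

**Lemma 2.3.** *Assumption A holds in each of the following cases.*

*(a) For some $\bar x\ge0$, we have $(x-\bar x)^TF(x)\ge0$ for all $x\ge0$ of large norm. This includes coercive problems and solvable pseudomonotone problems.*

*(b) $F$ is a $P_0$-function and the solution set is nonempty and bounded.*

*Proof.* (a) A point $x\in\mathcal E$ satisfies $(x-\bar x)^T(F(x)+\lambda x)\le0$. If its norm is large, then $(x-\bar x)^Tx\le0$, which forces $\|x\|\le\|\bar x\|$.

(b) Facchinei and Kanzow [4] proved that, under these hypotheses, the solutions of the NCPs for $F(x)+\lambda x$ with $0<\lambda\le1$ form a bounded set. Suppose that $x^\nu\in\mathcal E$ is an unbounded sequence with $\lambda_\nu\ge1$. Along a subsequence, the coordinates in a nonempty set $I$ tend to infinity and the others stay bounded. Obtain $\hat x^\nu$ by setting the coordinates in $I$ to zero. The $P_0$ property gives an index $i\in I$, depending on $\nu$, with $F_i(x^\nu)\ge F_i(\hat x^\nu)\ge-C$. This contradicts $F_i(x^\nu)=-\lambda_\nu x_i^\nu$ for large $\nu$. □

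From now on, $p\ge1$ is an integer such that $F^{(p-1)}$ exists and is locally Lipschitz. The choice $p=1$ is always permitted.

For a positive integer $\rho$, let $D=[-2\rho,2\rho]^n$. Repeated halving of $D$ gives the *cubes of level* $l=0,1,\dots$, of side $h_l=4\rho\,2^{-l}$. On each cube of level $l$, interpolate $F$ at the $(p+1)^n$ equally spaced nodes, including the vertices, by a polynomial of degree at most $p$ in each variable. The resulting map $F^{[l]}$ is continuous on $D$, because its restriction to a face depends only on the nodes of that face. Put

$$G_l(x)=\min\{x,F^{[l]}(x)\},\qquad H(x,l+s)=(1-s)G_l(x)+sG_{l+1}(x)\quad(0\le s\le1).$$

There is a constant $L^*=L^*(\rho)$ such that, on $D$,

$$|G_l(x)-G(x)|\le L^*2^{-pl}\quad(l\ge0),\qquad|G(x)-G(x')|\le L^*|x-x'|. \tag{2.2}$$

Indeed, interpolation reproduces the Taylor polynomial of degree $p-1$, and its operator norm does not depend on the cube. Thus $L^*$ depends only on $n,p,\rho$ and the Lipschitz constants of $F$ and $F^{(p-1)}$ on $D$.

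Finally, we need a lexicographic rule for counting solutions of degenerate equations. We use standard facts on semialgebraic sets [22]. A semialgebraic property of $q\in\mathbb R^n$ is said to hold *for infinitesimal $q$* if it is true under the quantifiers

$$\exists\delta_1>0\ \forall q_1\in(0,\delta_1)\ \cdots\ \exists\delta_n>0\ \forall q_n\in(0,\delta_n).$$

A semialgebraic subset of $\mathbb R$ either contains or misses some interval $(0,\delta)$. By induction, exactly one of a property and its negation holds for infinitesimal $q$, and finitely many such properties hold simultaneously. An infinitesimal $q$ lies in any given ball about zero. By Fubini's theorem, it avoids any given semialgebraic null set.

Let $g:X\to\mathbb R^n$ be semialgebraic with $\dim X\le n$. Outside a null set, its fibres are finite and of bounded cardinality. Hence $g=q$ has a definite number of solutions for infinitesimal $q$. We denote it by $\#(g,X)$. It can be computed by quantifier elimination.

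## 3 Proposed algorithm

We first describe the safeguard, which produces a stream of *candidates*. It works in *rounds*. A round has two positive integer parameters $(\rho,L)$. It uses the cube $D$ and the maps above, and the tolerances $\eta_l=L2^{-pl}$. We call the round *valid* if $L\ge L^*(\rho)$. The algorithm does not need to know which rounds are valid.

To *search* a box $\Pi\subset D$, possibly of dimension $n-1$, we apply the following depth-first recursion to $Q=D$.

**Visit($Q$).** Let $l$ be the level of $Q$, and compute $G_l$ on $Q$.

- If $|G_l|>2\eta_l$ throughout $Q\cap\Pi$, *discard* $Q$ and return.
- Otherwise *retain* $Q$ and output a candidate $y\in Q\cap\Pi$ with $|G_l(y)|\le2\eta_l$, selected by a fixed semialgebraic rule. Then visit, in a fixed order, the children of $Q$ that meet $\Pi$.

A search need not end. In every round, valid or not, (2.2) shows that a candidate from a cube of level $l$ satisfies

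$$r(y)\le(2L+L^*)2^{-pl}. \tag{3.1}$$

Let $B\subset\operatorname{int}D$ be an $n$-dimensional box. Suppose that each facet $\Sigma$ of $B$ lies in a box whose search has ended, and let $\mathcal R(\Sigma)$ be the set of cubes retained in that search. Define

$$\pi(B)=\#(G_0,B)+\sum_\Sigma\ \sum_{Q\in\mathcal R(\Sigma)}\#\big(H,(\Sigma\cap Q^\circ)\times[l_Q,l_Q+1]\big)\pmod2. \tag{3.2}$$

Here $l_Q$ is the level of $Q$, and $Q^\circ$ is the half-open cube obtained by removing its upper facets. Formula (3.2) uses only values of $F$ that have already been computed.

**Procedure S.** Fix an enumeration of all pairs $(\rho,L)$ of positive integers. Run the following round for each pair in turn.

**S1** Choose $R\in(\rho,2\rho)$. Set $B_0=[-R,R]^n$ and search its $2n$ facets.

**S2** If $\pi(B_0)=0$, end the round. Otherwise set $i=0$.

**S3** Let $w_i$ be the length of a longest side of $B_i$. Cut $B_i$ perpendicularly to this side at a point of its middle third. Call the two parts $B'$ and $B''$, and search $\Pi_i=B'\cap B''$.

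**S4** Set $B_{i+1}=B'$ if $\pi(B')=1$, and $B_{i+1}=B''$ otherwise. Output the centre $y$ of $B_{i+1}$. If $r(y)>L\operatorname{diam}B_{i+1}$, end the round. Otherwise increase $i$ by one and go to S3.

By *random cuts* we mean that $R$ and the cutting points are drawn uniformly from their intervals, each with fresh randomness. Unless we say so, these choices are arbitrary. In the *exhaustive variant*, S2 searches the whole box $B_0$ before ending the round.

**Algorithm 3.1.**

**Step 0** Choose $x^0\in\mathbb R^n$, $\theta$ and $p$. Initialize Procedure S and set $k=0$.

**Step 1** If $r(x^k)=0$, stop. Otherwise put $\tau_k=r(x^k)^2$, $J_k=\Phi'_{\tau_k}(x^k)$ and $\mu_k=\|\Phi_{\tau_k}(x^k)\|$. Solve

$$(J_k^TJ_k+\mu_kI)d^k=-J_k^T\Phi_{\tau_k}(x^k), \tag{3.3}$$

taking $d^k=0$ if $\mu_k=0$.

**Step 2** If $r(x^k+d^k)\le r(x^k)/2$, set $x^{k+1}=x^k+d^k$ and go to Step 4.

**Step 3** Resume Procedure S until it outputs $y$ with $r(y)\le r(x^k)/2$. Suspend it and set $x^{k+1}=y$.

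**Step 4** Increase $k$ by one and go to Step 1.

**Remark.** Equation (3.3) is the linear system of [1]. The course of Procedure S does not depend on the iterates. Each visit uses $(p+1)^n$ interpolation values. Each test in a visit, and each term of (3.2), is a semialgebraic problem whose size depends only on $n$ and $p$.

We shall use the estimate

$$w_i\le4\rho\,(2/3)^{\lfloor i/n\rfloor}. \tag{3.4}$$

To see it, suppose that $w_{i+n}>2w_i/3$. Then no direction is cut twice during these $n$ cuts. So every direction is cut once, which is a contradiction.

**Lemma 3.1.** *In a valid round, $G$ has no zero on a box whose search has ended. Moreover, $\pi(B)\equiv\deg(G,\operatorname{int}B,0)\pmod2$ whenever (3.2) is defined.*

*Proof.* If the search of $\Pi$ has ended, every $x\in\Pi$ lies in a discarded cube, say of level $l$. By (2.2), the vectors $G(x)$ and $H(x,t)$, $t\ge l$, lie in the set

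$$\{z:|z-G_l(x)|\le2\eta_l\}. \tag{3.5}$$

This set is convex and does not contain zero. The first assertion follows.

Take $m$ larger than every level visited in the searches used in (3.2). By (3.5), the linear homotopy between $G$ and $G_m$ has no zero on $\partial B$. So the two maps have the same degree on $B$.

The boundary $X$ of $B\times[0,m]$ is a topological $n$-sphere, and $H:X\to\mathbb R^n$ is continuous and semialgebraic. It is $C^1$ outside a closed semialgebraic set $X_0$ of dimension less than $n$. Include in $X_0$ all faces of $B\times[0,m]$ of dimension less than $n$, and the sets $\partial B\times\{l\}$, $l=0,\dots,m$.

An infinitesimal $q$ avoids $H(X_0)$ and the critical values. Thus each solution of $H=q$ on $X$ has local degree $\pm1$. As a map into the sphere $\mathbb R^n\cup\{\infty\}$, $H|_X$ is not onto and so has degree zero. The number of solutions is therefore even.

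The bottom $B\times\{0\}$ contains $\#(G_0,B)$ solutions. The number on the top $B\times\{m\}$ is congruent to $\deg(G_m,\operatorname{int}B,0)$ modulo 2.

Now let $(x,t)\in\Sigma\times(l,l+1)$ be a solution, and let $Q$ be the unique cube of level $l$ with $x\in Q^\circ$. By (3.5) and compactness, $|H|$ is bounded away from zero on the finitely many sets $(\Sigma\cap Q')\times[l_{Q'},m]$ with $Q'$ discarded in the search associated with $\Sigma$. Since $q$ is infinitesimal, neither $Q$ nor an ancestor of $Q$ was discarded. Hence $Q\in\mathcal R(\Sigma)$. The double sum in (3.2) therefore counts each remaining solution exactly once. □

**Proposition 3.1.** *Suppose that Assumption A holds, or that (1.1) is solvable and the exhaustive variant is used. There is an index $j_0$, independent of the choices of $R$ and the cuts, such that Procedure S never passes round $j_0$. If run indefinitely, it outputs an infinite sequence converging to a solution. In particular, Algorithm 3.1 is well defined.*

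*Proof.* Consider first a valid round with $\pi(B_0)=1$. By Lemma 3.1 and additivity of the degree, every $B_i$ that is constructed has odd degree, and so contains a zero of $G$. By (2.2), the test in S4 never ends the round.

Under Assumption A, let $j_0$ be a valid round with $\mathcal E\subset[-\rho,\rho]^n$. If the searches in S1 end, then $G\ne0$ on $\partial B_0$. The homotopy $\min\{x,(1-t)F(x)+tx\}$ has no zero on $\partial B_0$ for $0<t\le1$ either, since such a zero belongs to $\mathcal E\cup\{0\}$. It joins $G$ to the identity. So $\pi(B_0)=1$, and the round never ends.

For the exhaustive variant, let $j_0$ be a valid round for which $[-\rho,\rho]^n$ contains a solution. If $\pi(B_0)=0$, the search of $B_0$ cannot end, by Lemma 3.1. Again the round never ends.

Now consider the first round that does not end. It need not be valid. There are two cases.

*Case 1: some search does not end.* A visit that never returns has exactly one child visit that never returns. This gives nested cubes $Q_0\supset Q_1\supset\cdots$ with a single common point $y^*$. Once the visit of $Q_l$ has begun, all candidates lie in $Q_l$ and come from levels at least $l$. They converge to $y^*$, and $r(y^*)=0$ by (3.1).

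*Case 2: there are infinitely many cuts.* Once $B_i$ has been constructed, all candidates lie in $B_i$. By (3.4) they converge to a point $y^*$. The centres pass the test in S4, so $r(y^*)=0$.

In both cases the residuals of the candidates tend to zero, so Step 3 is finite. □

## 4 Convergence of the proposed algorithm

If Algorithm 3.1 stops, we regard its sequence as constant from then on.

**Theorem 4.1.** *Under Assumption A, the sequence $\{x^k\}$ converges to a solution of (1.1), for every starting point and every choice of cuts. For the exhaustive variant, it suffices that (1.1) has a solution.*

*Proof.* Assume that the algorithm does not stop. By construction, $r(x^k)\le2^{-k}r(x^0)$. The inequality $\sigma/(\sigma^2+\mu)\le1/(2\sqrt\mu)$, applied to the singular values of $J_k$, and Lemma 2.1(a) give

$$\|d^k\|\le\tfrac12\sqrt{\mu_k}\le C2^{-k/2}.$$

If Step 3 is used finitely often, $\{x^k\}$ is therefore a Cauchy sequence.

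Otherwise, for large $k$, let $k'\le k$ be the last index for which $x^{k'}$ came from Step 3. Then $k'\to\infty$ and $\|x^k-x^{k'}\|\le C2^{-k'/2}$. By Proposition 3.1, $x^k$ converges to the limit of the candidates. In both cases the limit has residual zero. □

To obtain rates, we count retained cubes. For $m\ge1$, put

$$b_1(m)=m^2,\qquad b_c(m)=2^{(c-1)m}\quad(c\ge2).$$

Fix a round, regarded as a process run on its own. Consider its searches of the facets of $B_0$ and of the sections $\Pi_i$ with $i<2npm$. Let $X_m(K)$ be the number of times that these searches retain a cube of level at most $m$ whose candidate lies in $K$.

**Lemma 4.1.** *Let $1\le c\le n$, and let the compact set $K$ have property $(D_c)$ with constant $\kappa$. The following estimates hold with $C$ depending only on $n,p,L,L^*(\rho)$ and $\kappa$.*

*(a) For arbitrary cuts, $X_m(D)\le Cb_n(m)$.*

*(b) For random cuts, $\mathbb E X_m(K)\le Cb_c(m)$.*

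*(c) For arbitrary cuts, $X_m(K)\le C2^{cm}$. This remains true if the search of $B_0$ is also counted.*

*Proof.* Each searched box $\Pi$ lies in a box $B$, with longest side $w$, that is known before $\Pi$ is chosen. For $B_0$ and its facets take $B=D$. For $\Pi_i$ take $B=B_i$. By (3.4), in the two cases,

$$w/h_l=2^l\qquad\text{and}\qquad w/h_l\le2^l(2/3)^{\lfloor i/n\rfloor}.$$

Summing over the $O(m)$ searches and the levels $l\le m$ gives

$$\sum\big(1+(w/h_l)^a\big)\le\begin{cases}Cm^2,&a=0,\\ C2^{am},&a=1,\dots,n.\end{cases} \tag{4.1}$$

A facet or section meets at most $2(w/h_l+2)^{n-1}$ cubes of level $l$. This proves (a).

Put $C_0=2L+L^*$. Let $\mathcal Q_l$ be the set of cubes of level $l$ that meet

$$\{x\in K\cap B:r(x)\le C_0h_l\}.$$

By (3.1), every counted cube of level $l$ belongs to $\mathcal Q_l$. A set of diameter at most $C_0h_l$ meets at most $(C_0+2)^n$ cubes of level $l$. Apply this to $B$ if $C_0h_l>w$, and otherwise to the cover given by $(D_c)$ with $\delta=C_0h_l$. We obtain

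$$\operatorname{card}\mathcal Q_l\le C\big(1+(w/h_l)^c\big).$$

Together with (4.1), this proves (c).

For (b), condition on all choices made before $\Pi$ is drawn. Then $\mathcal Q_l$ is fixed. The position of the hyperplane containing $\Pi$ is uniform on an interval of length at least $w/4$. It meets a given cube of level $l$ with probability at most $\min\{1,4h_l/w\}$. So the conditional expectation of the number of counted cubes of level $l$ is at most $C(1+(w/h_l)^{c-1})$. Take expectations and use (4.1). □

Let $N(\varepsilon)$ be the number of evaluations of $F$ and $F'$, including those in Procedure S, made until the first iterate with $r(x^k)\le\varepsilon$ is obtained. For $0<\varepsilon\le1/2$, write

$$T_1(\varepsilon)=\log^2(1/\varepsilon),\qquad T_c(\varepsilon)=\varepsilon^{-(c-1)/p}\quad(c\ge2).$$

**Theorem 4.2.** *Let $F^{(p-1)}$ be locally Lipschitz, where $p$ is the order used in Algorithm 3.1, and let $1\le c\le n$.*

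*(a) Under Assumption A, $N(\varepsilon)\le CT_n(\varepsilon)$ for every choice of cuts.*

*(b) Under Assumption A, if all solutions have corank at most $c$ and the cuts are random, then $\mathbb EN(\varepsilon)\le CT_c(\varepsilon)$.*

*(c) If (1.1) is solvable and all solutions have corank at most $c$, the exhaustive variant satisfies $N(\varepsilon)\le C\varepsilon^{-c/p}$ for every choice of cuts.*

*The constants depend on the problem only through $n$, $p$, the function $L^*(\cdot)$, a bound on $r(x^0)$, and a bound on $\mathcal E$ (in (c), on one solution). In (b) and (c) they also depend on the constants of $(D_c)$ on the cubes $D$.*

*Proof.* Only the first $j_0$ rounds can occur. Let $m$ be the least positive integer such that, in all of them,

$$\max\{2L+L^*(\rho),\,4\rho L\}\,2^{-pm}\le\varepsilon/2 .$$

Then $2^m\le C\varepsilon^{-1/p}$.

While $r(x^k)>\varepsilon$, any candidate with residual at most $\varepsilon/2$ is accepted and completes the count. By (3.1), a retained cube of level $m$ gives such a candidate. By (3.4), the box $B_{2npm}$ has diameter at most $4\rho2^{-pm}$. So its centre either is such a candidate or ends the round. Thus, during the count, no round retains a cube of level greater than $m$ or makes more than $2npm$ cuts.

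Every visited cube is either the root of a search or one of the $2^n$ children of a retained cube. Each visit and each candidate costs a bounded number of evaluations. So does each execution of Steps 1 and 2, and there are $O(m)$ of these because the residual is halved at every iteration. Hence

$$N(\varepsilon)\le C\Big(m+\sum_{j\le j_0}X_m^{(j)}(D^{(j)})\Big), \tag{4.2}$$

where the superscript indicates the round. In (c), the searches of $B_0$ are included in the sum. Lemmas 2.2 and 4.1 now give all three assertions. □

Each round computes $O(m)$ parities during the count, and each parity uses at most $2n$ terms per retained cube, plus one. So the number of fixed-size semialgebraic subproblems obeys the bounds of Theorem 4.2 with one more factor $\log(1/\varepsilon)$.

The last theorem assumes a rank condition only at the limit.

**Theorem 4.3.** *Let Assumption A hold, and let $x^*$ be the limit of $\{x^k\}$.*

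*(a) Suppose that $x^*$ is regular and $F'$ is Lipschitz near $x^*$. Then Step 3 is used finitely often, and $\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^2$ for large $k$.*

*(b) Put $c^*=\max\{1,c(x^*)\}$. With random cuts, almost surely*

$$N(\varepsilon)=O\big(T_{c^*}(\varepsilon)\log^2(1/\varepsilon)\big)\qquad(\varepsilon\to0),$$

*where the constant may depend on the run.*

*Proof.* We may assume that the algorithm does not stop.

(a) Put $v^k=x^k-x^*$. By (3.3),

$$v^k+d^k=(J_k^TJ_k+\mu_kI)^{-1}\Big(\mu_kv^k-J_k^T\big(\Phi_{\tau_k}(x^k)-J_kv^k\big)\Big).$$

Lemma 2.1 gives $\mu_k=O(\|v^k\|)$ and then $\|v^k+d^k\|=O(\|v^k\|^2)$. It also gives

$$\|v^k\|\le C\|J_kv^k\|\le Cr(x^k)+C\|v^k\|^2 .$$

Hence $r(x^k+d^k)=O(r(x^k)^2)$, and Step 2 succeeds for all large $k$.

(b) Fix a round $j$, a box $K$ with rational vertices, and $c\in\{1,\dots,n\}$ such that $K$ has property $(D_c)$. Lemma 4.1(b) and Markov's inequality give

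$$\mathbb P\big(X^{(j)}_m(K)>m^2b_c(m)\big)\le C/m^2 .$$

By the Borel–Cantelli lemma, almost surely $X_m^{(j)}(K)=O(m^2b_c(m))$ for all of the countably many triples $(j,K,c)$. Consider a run with this property.

If Step 3 is used finitely often, then $N(\varepsilon)=O(\log(1/\varepsilon))$. Otherwise the candidates converge to $x^*$. By Lemma 2.2, some rational box $K$ containing $x^*$ in its interior has property $(D_{c^*})$. All but finitely many candidates lie in $K$ and belong to the last round $j$. Each retention outputs one candidate. The argument for (4.2) therefore gives $N(\varepsilon)=O(m+X_m^{(j)}(K))$, and the assertion follows. □

## 5 Examples and lower bounds

This section is analytical, and we report no numerical experiments. We first show that the algorithm of [1] has to be changed.

**Example 5.1.** Consider Algorithm 3.1 of [1] with any admissible parameters, including $\alpha,\eta\in(0,1)$. Let $n=1$, $x^0=0$ and

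$$F(x)=x^3-bx-1,\qquad b=\frac{s-\theta}{s+1},\qquad s=\sqrt{1+\alpha^2}.$$

This problem is coercive, so Assumption A holds. In the notation of [1], $\beta_0=|\Phi(0)|=2$ and $\tau_0=\alpha/\sqrt2$. Moreover,

$$\Phi_{\tau_0}(0)=-1-s,\qquad\Phi_{\tau_0}'(0)=1-\frac\theta s-b\Big(1+\frac1s\Big)=0 .$$

Thus $d^0=0$ and $x^1=0$. The stopping test fails, since $b>(1-\theta)/2$ implies that $\Psi=\Phi^2/2$ has $\Psi'(0)=-2(1-\theta-2b)\ne0$. The update test (3.4) of [1] also fails, since $2>\max\{2\eta,(s-1)/\alpha\}$.

Hence $x^k=0$ for all $k$, although $F(0)=-1$. This contradicts Theorems 4.1 and 4.2 of [1]. The proof given there infers that the smoothed merit function vanishes from the fact that its gradient vanishes.

For the lower bounds we use a theorem of Chen and Teng [16, Theorem 2.2]. Let $Z_M=\{1,\dots,M\}^c$. A map $g:Z_M\to\{0,\pm e_1,\dots,\pm e_c\}$ is a *discrete Brouwer function* if $z+g(z)\in Z_M$ for all $z$, and $|g(z)-g(z')|\le1$ whenever $|z-z'|\le1$. Such a function has a zero. For fixed $c\ge2$ and large $M$, every randomized algorithm that finds a zero needs $\Omega(M^{c-1})$ queries in expectation on some such function.

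**Theorem 5.1.** *Fix $n$, $p$ and $c\le n$. There is a constant $\Lambda$ with the following property. Consider the $C^\infty$ maps $F$ such that*

- *$r(0)\le1$, and the derivatives of orders $1,\dots,p$ are bounded by $\Lambda$;*
- *all solutions have corank at most $c$, and $\mathbb R^n$ has property $(D_c)$ with $\kappa=2^n$.*

*Let a randomized algorithm be allowed to evaluate $F$ and all its derivatives, and require it to return a point with $r(x)\le\varepsilon$. As $\varepsilon\to0$, its worst-case expected number of evaluations is*

*(a) $\Omega(\varepsilon^{-(c-1)/p})$ on the maps with $\mathcal E\subset[0,1]^n$, if $c\ge2$;*

*(b) $\Omega(\varepsilon^{-c/p})$ on the maps with a solution in $[0,1]^n$, if $c\ge1$.*

For $x^0=0$, the constants in Theorem 4.2 are uniform over these classes. The upper and lower bounds therefore match up to a constant factor.

*Proof.* Choose a nonnegative $C^\infty$ function $\psi_0$ with compact support in $(-1,1)$ whose integer translates sum to one. Put $\psi(u)=\prod_{i\le c}\psi_0(u_i)$. Let $M$ be the largest integer with $M^{-p}>c\,\varepsilon$, and put $h=1/M$.

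Write $x=(u,v)\in\mathbb R^c\times\mathbb R^{n-c}$. Call $z\in\mathbb Z^c$ *active at $u$* if $|u/h-z|<1$. At most $2^c$ points are active, and any two of them are at distance at most one.

Both constructions have the form $F(u,v)=(f(u),v)$. For such a map, every solution has corank at most $c$. Also $r(x)\ge|v|$, which gives $(D_c)$ with $\kappa=2^n$.

(a) Let $g$ be a discrete Brouwer function. Extend it to $\mathbb Z^c$ by composing it with the coordinatewise projection onto $Z_M$, and put

$$f(u)=-h^p\sum_{z\in\mathbb Z^c}\psi(u/h-z)\,g(z).$$

Then $|f|\le h^p$, and the derivatives up to order $p$ are bounded independently of $M$ and $g$. The condition $z+g(z)\in Z_M$ gives $f_i(u)\le0$ for $u_i\le h$, and $f_i(u)\ge0$ for $u_i\ge1$. The latter inequality shows that $\mathcal E\subset[0,1]^n$.

We claim that $|\min\{u_i,f_i(u)\}|\ge|f_i(u)|$ for all $u$. For $u_i\le h$ this follows from $f_i(u)\le0$. For $u_i>h$ it follows from $|f_i(u)|\le h$.

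The values of $g$ at active points cannot include two opposite unit vectors. So, if none of these values is zero, then $\sum_i|f_i(u)|=h^p$ and $r(x)\ge h^p/c>\varepsilon$. A point with $r(x)\le\varepsilon$ therefore reveals a zero of $g$ after at most $2^c$ further queries. An evaluation of $F$ and its derivatives can also be simulated by $2^c$ queries. The theorem of Chen and Teng gives (a).

(b) Choose $z\in Z_M$ uniformly at random, and put

$$f_i(u)=h^p\big(\psi(u/h-z)-1\big),\qquad i=1,\dots,c.$$

The derivative bounds hold as before, and $(hz,0)$ is a solution. If $z$ is not active at $u$, then $f_i\equiv-h^p$ near $u$, and $r(x)>\varepsilon$. Until it meets $z$, each evaluation excludes at most $2^c$ of the $M^c$ possibilities. The point $z$ must be active at the returned point. Hence the expected number of evaluations is $\Omega(M^c)$. □

## 6 Conclusion

The smoothing method of [1] can stall at a point that is not a solution when $F$ is not a $P_0$-function. With the safeguard above, the iterates converge whenever $F$ has no exceptional family, and the exhaustive variant converges whenever a solution exists. At singular solutions, the cost is governed by the corank and the smoothness. In fixed dimension and without exceptional families, the optimal expected number of evaluations has order $\varepsilon^{-(c-1)/p}$ for $c\ge2$. We have not determined the optimal order for corank one, nor whether a deterministic method attains the same bound for $2\le c<n$.
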